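# A Lower Bound of Order $mn^2$ for Level Set Predictors of Systems with $n$ States and $m\ge2$ Short Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the largest degree $d$ such that every stable rational matrix of degree $d$ is an $\mathcal H_\infty$ limit of stable retarded systems with $n$ states and $m\ge 2$ delays. For $n_u$ inputs, $n_y$ outputs and $n\ge2(n_u+n_y)$, this degree is of order $mn^2/(n_u+n_y)$. Arbitrarily short delays suffice, provided that the system matrices and the ratios of the delays are unrestricted. Consequently, a matrix whose imaginary eigenvalues give the level sets of even a coarse approximation of the gain needs dimension at least of order $mn^2$ in the worst case, however small the product of delay and bandwidth is. For the spectral discretization of Gumussoy and Michiels, this means at least of order $mn$ mesh points. The construction lowers the order of a differential equation by replacing all its derivatives, including the highest, with delayed lower derivatives in a way that preserves stability.

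## I. Introduction

The $\mathcal H_\infty$ norm of a rational transfer function is usually computed by level set methods, which read the frequencies where the gain equals a level $\xi$ from the imaginary eigenvalues of a Hamiltonian matrix [3], [4]. Gumussoy and Michiels [1], [2] extended these methods to

$$G(s)=C\Big(sI-A_0-\sum_{i=1}^mA_ie^{-\tau_is}\Big)^{-1}B+D, \tag{1}$$

with real matrices, $n$ states, $n_u$ inputs and $n_y$ outputs. We call (1) *stable* if the matrix in parentheses is invertible for $\Re s\ge0$.

In [1] the Hamiltonian matrix becomes an operator $\mathcal L_\xi$. The prediction step replaces it with a matrix $\mathcal L_\xi^N$ of dimension $2n(2N+1)$, built on a symmetric mesh of $2N+1$ points in $[-\tau_{\max},\tau_{\max}]$. Two advantages are pointed out there. One collocation polynomial serves all delays, so the dimension does not involve $m$. Also, a small $N$ is usually enough, since the relevant eigenvalues are small. This raises the question whether a matrix of dimension $O(n)$ can reproduce the level sets whenever the delays are short relative to the frequencies of interest.

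In this paper we show that it cannot. With $m\ge2$ arbitrarily short delays, scalar transfer functions of the form (1) approximate *every* stable rational function of degree up to a constant times $mn^2$. This order is the largest that the number of parameters permits.

Work on discretizations of (1) has established convergence for a fixed system as $N\to\infty$ [5]–[7]. Our bound concerns the dimension needed uniformly over systems. Delays have long been used to imitate derivatives in a feedback law [8], [9], but there the highest derivative, and hence the state dimension, is kept. Implementations with few integrators and many delays are studied in [10], where the number of delays depends on the accuracy. Here neither $n$ nor $m$ depends on the accuracy.

The closest earlier result that I know is the multiplicity-induced dominancy theorem of Mazanti, Boussaada and Niculescu [11]: an equation of order $\nu$ with one delay can have a rightmost root of multiplicity $2\nu$. First order equations with two delays are treated in [12]. We use the theorem of [11] as one of two building blocks.

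Section II states the results. Section III constructs quasi-polynomials with a rightmost root of high multiplicity. Section IV uses them to exchange derivatives for delays, and Section V assembles the construction. Examples and conclusions follow in Sections VI and VII.

**Notation:**

| Symbol | Meaning |
|---|---|
| $j$ | the imaginary unit |
| $\overline{\mathbb C}_+$ | the closed right half-plane |
| $q$ | $n_u+n_y$ |
| $\tau_{\max}$ | the largest delay |
| $\hat f$ | the Laplace transform of $f$ |
| $X+Y$, $\alpha X$ | the sets $\{x+y\}$ and $\{\alpha x\}$, with $x\in X$, $y\in Y$ |

Rational matrices are real, proper and of size $n_y\times n_u$. Their degree is the McMillan degree.

## II. Rational Limits of Time-Delay Systems

A stable rational matrix $R$ is a *short-delay limit of type $(n,m)$* if, for every $\varepsilon>0$, there is a stable system (1) with $n$ states and $m$ delays such that

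$$D=R(\infty),\qquad \tau_{\max}<\varepsilon,\qquad \|G-R\|_{\mathcal H_\infty}<\varepsilon .$$

**Theorem 2.1.** *Let $m\ge2$ and $n\ge2q$. Every stable rational matrix of degree at most*
$$\frac{mn^2}{170000\,q}$$
*is a short-delay limit of type $(n,m)$.*

**Proof.** See Section V.

Only the constant can be improved, even if long delays are allowed.

**Theorem 2.2.** *Suppose that every stable rational matrix of degree $d$ is an $\mathcal H_\infty$ limit of stable systems (1) with $n$ states and $m$ arbitrary delays. Then*
$$d\le n+\frac{m(n^2+1)}{q}.$$

**Proof.** See the Appendix.

The constant in Theorem 2.1 has not been optimized. The next statement gives a much better one when $m$ is large compared with $\log_2n$.

**Proposition 2.3.** *Let $\nu\ge1$ and $a,b\ge0$ be integers with*
$$n\ge\nu n_u+2^aq,\qquad m\ge a+2^b-1 .$$
*Every stable rational matrix of degree at most $n_u\nu2^{a+b}$ is a short-delay limit of type $(n,m)$.*

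**Proof.** See Section V.

We recall two facts from [1], for a stable system with $D=0$ and $\xi>0$.

- The number $j\omega$ is an eigenvalue of $\mathcal L_\xi$ if and only if $\xi$ is a singular value of $G(j\omega)$ [1, Thm. 2.1].
- The same relation holds between $\mathcal L_\xi^N$ and $G_N$ [1, Thm. 5.1]. Here $G_N$ is (1) with $e^{-\tau_is}$ replaced by $p_N(-\tau_i;s)$, and $p_N(\cdot\,;s)$ is the polynomial of degree at most $2N$ with $p_N(0;s)=1$ and $p_N'=sp_N$ at the nonzero mesh points.

**Corollary 2.4.** *Let $d\ge1$ be such that all stable scalar rational functions of degree $d$ are short-delay limits of type $(n,m)$. For $m\ge2$ and $n\ge4$, any $d\le mn^2/340000$ qualifies. Given $0<\varepsilon<1/24$, there are a stable system (1) with $n_u=n_y=1$ and $D=0$, and a number $\Omega>0$, such that*
$$\big|\,\|G\|_{\mathcal H_\infty}-1\big|<\varepsilon,\qquad \Omega\tau_{\max}<\varepsilon,$$
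*and the following hold for every $\xi\in[1/3,2/3]$.*

1. *The operator $\mathcal L_\xi$ has at least $2d$ imaginary eigenvalues, and all its imaginary eigenvalues lie in $[-j\Omega,j\Omega]$.*
2. *Let $g$ be a continuous real function with $\big|g(\omega)-|G(j\omega)|\big|\le1/4$ on $[-\Omega,\Omega]$. A matrix that has $j\omega$ as an eigenvalue whenever $g(\omega)=\xi$ in this interval has dimension at least $2d$.*
3. *If $|G_N(j\omega)|$ has this accuracy for some symmetric mesh, then $2N+1\ge d/n$.*

**Proof.** Take
$$R(s)=\frac12\Big(1-\Big(\frac{s-1}{s+1}\Big)^d\Big),\qquad\Omega=24d,$$
and choose $G$ with $\|G-R\|_{\mathcal H_\infty}<\varepsilon$ and $\Omega\tau_{\max}<\varepsilon$.

For $\omega=\cot\vartheta$ with $0<\vartheta<\pi$, we have $|R(j\omega)|=|\sin d\vartheta|\le d/|\omega|$. Thus $|R|\le1/24$ for $|\omega|\ge\Omega$. In $(-\Omega,\Omega)$ it takes the value $1$ at $d$ points, which are separated by zeros.

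Hence $g>2/3$ at these $d$ points, while $g<1/3$ at the zeros and at $\pm\Omega$. So $g=\xi$ at $2d$ distinct frequencies at least, which proves 2. The choice $g=|G|$, together with $|G|<1/3$ outside the interval, proves 1. The choice $g=|G_N|$ proves 3. $\square$

## III. Quasi-Polynomials with a Dominant Root

Let $\Sigma\subset[0,\infty)$ be finite. A *$(\nu,r)$-generator with support $\Sigma$* is a quasi-polynomial

$$\chi(\lambda)=\lambda^\nu+\sum_{t\in\Sigma}c_t(\lambda)e^{-t\lambda},\qquad c_t\in\mathbb R[\lambda],\quad\deg c_t<\nu, \tag{2}$$

with a zero of order exactly $\nu r$ at the origin and no other zero in $\overline{\mathbb C}_+$. Near the origin it acts like a derivative of order $\nu r$, although it contains no derivative of order above $\nu$.

**Theorem 3.1** ([11, Thm. 3.1], with $s_0=0$ and $\tau=1$). *For every $\nu\ge1$ there is a $(\nu,2)$-generator with support $\{0,1\}$.*

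Each use of this generator will halve the order of an equation and introduce a new time scale. To work with only two delays, we need a large factor $r$ on a single time scale.

**Theorem 3.2.** *For all integers $\nu\ge16$ and $2\le r\le\nu$ there is a $(\nu,r)$-generator with support*
$$\Sigma_r=\{i^2:\ i=0,1,\dots,36r\}.$$

**Proof.** See the Appendix.

Two features of $\Sigma_r$ matter below: it has $O(r)$ elements, and they are integers of size $O(r^2)$. A quadratic relation between span and order of vanishing is familiar from polynomials with bounded coefficients [13]. Our proof instead approximates a Laguerre function by a piecewise polynomial with the same moments.

## IV. Exchanging Derivatives for Delays

Let $\Theta\subset[0,\infty)$ be finite with $0\in\Theta$. A *fraction of order $k$ with exponents $\Theta$* is an expression $\Psi\Delta^{-1}$ with

$$\Delta(s)=s^kI_{n_u}+\sum_{i=0}^{k-1}s^i\Delta_i(s),\qquad\Psi(s)=\sum_{i=0}^{k-1}s^i\Psi_i(s). \tag{3}$$

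Here $\Delta_i$ and $\Psi_i$ are linear combinations of the functions $e^{-\theta s}$, $\theta\in\Theta$, with real matrix coefficients. The fraction is *stable* if $\Delta$ is invertible on $\overline{\mathbb C}_+$.

**Lemma 4.1.** *Let (3) be stable, and suppose that*
$$\|\tilde\Delta(s)-\Delta(s)\|+\|\tilde\Psi(s)-\Psi(s)\|\le\eta(1+|s|)^k\quad\text{on }\overline{\mathbb C}_+ .$$
*For small $\eta$, the matrix $\tilde\Delta$ is invertible on $\overline{\mathbb C}_+$, and $\tilde\Psi\tilde\Delta^{-1}=\Psi\Delta^{-1}+O(\eta)$ uniformly there.*

**Proof.** Stability and the leading term $s^kI$ give $\|\Delta(s)^{-1}\|=O((1+|s|)^{-k})$ on $\overline{\mathbb C}_+$. Hence $\Psi\Delta^{-1}$ is bounded, $\tilde\Delta\Delta^{-1}=I+O(\eta)$ and $\tilde\Psi\Delta^{-1}=\Psi\Delta^{-1}+O(\eta)$. $\square$

The following three propositions are the steps of the construction. The first writes the target as a fraction.

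**Proposition 4.2.** *A stable strictly proper rational matrix of degree at most $n_uk$ is an $\mathcal H_\infty$ limit of stable fractions of order $k$ with exponents $\{0\}$.*

**Proof.** See the Appendix.

The second divides the order by $r$.

**Proposition 4.3.** *Suppose that a $(\nu,r)$-generator with support $\Sigma$ exists. Let $F$ be a stable fraction of order $\nu r$ with exponents $\Theta$. For all sufficiently small $\alpha>0$ there is a stable fraction $F_\alpha$ of order $\nu$ with exponents*
$$\big(\Theta+\alpha\{0,\dots,r-1\}\big)\ \cup\ \alpha\Sigma, \tag{4}$$
*and $\|F_\alpha-F\|_{\mathcal H_\infty}=O(\alpha)$.*

**Proof.** See the Appendix.

The long set $\alpha\Sigma$ occurs only once in (4), and is not attached to every element of $\Theta$. This is what makes repeated use of the proposition economical.

The third step returns to the form (1). A finite set $\mathcal T\subset[0,\infty)$ containing $0$ is a *tree* for the positive delays $\tau_1,\dots,\tau_m$ if every nonzero $t\in\mathcal T$ satisfies $t-\tau_i\in\mathcal T$ for some $i$.

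**Proposition 4.4.** *Let $\mathcal T$ be such a tree, and let $\Theta\subset\mathcal T+\{0,\tau_1,\dots,\tau_m\}$. Every stable fraction of order $\nu$ with exponents $\Theta$ is an $\mathcal H_\infty$ limit of stable systems (1) with these delays, $D=0$ and $\nu n_u+q|\mathcal T|$ states.*

**Proof.** See the Appendix.

## V. Algorithm

**Algorithm 5.1.**

*Input:* integers $\nu,r_1,\dots,r_L$; a stable rational matrix $R$ of degree at most $n_uk$, where $k=\nu r_1\cdots r_L$; a tolerance $\varepsilon$.
*Output:* a stable system (1) with $\|G-R\|_{\mathcal H_\infty}<\varepsilon$ and $\tau_{\max}<\varepsilon$.

1. Set $D=R(\infty)$. Approximate $R-D$ by a fraction of order $k$, using Proposition 4.2.
2. For $l=1,\dots,L$, divide the order by $r_l$, using Proposition 4.3 with a generator from Section III and a small $\alpha_l>0$.
3. Choose the delays and a tree as described below, and apply Proposition 4.4.

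Each step can be given an arbitrarily small error. The delays will be sums of distinct $\alpha_l$, so they too can be made arbitrarily small. If fewer than $m$ delays or $n$ states are used, we add delay terms with zero coefficients and decoupled stable states. It remains to count.

**Proof of Proposition 2.3.** Take $L=a+b$ and all $r_l=2$, with the generators of Theorem 3.1. Then (4) equals $\Theta+\{0,\alpha_l\}$, so the final exponents are the subset sums of $\alpha_1,\dots,\alpha_L$.

Let $\mathcal T$ be the set of subset sums of the first $a$ of these numbers, and $\Lambda$ that of the last $b$. As delays take $\alpha_1,\dots,\alpha_a$ and the nonzero elements of $\Lambda$. There are at most $a+2^b-1$ of them. The set $\mathcal T$ is a tree with at most $2^a$ elements, and the exponents form $\mathcal T+\Lambda$. $\square$

**Proof of Theorem 2.1.** Transposition preserves the class (1), so we may assume $n_u\le n_y$. Put $\nu=\lfloor n/(2n_u)\rfloor$, and let $b\ge0$ be the largest integer with $2^b\le m-1$. Then
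$$n/4\le\nu n_u\le n/2,\qquad \nu\ge\lfloor n/q\rfloor,\qquad2^b\ge m/2 .$$

If $n<21200q$, apply Proposition 2.3 with $a=0$. It requires $\nu n_u+q\le n$ states and covers all degrees up to $mn/8\ge mn^2/(169600q)$.

Now let $n\ge21200q$, and put $r=\lfloor\sqrt{n/(5300q)}\rfloor$. Then
$$2\le r\le\nu,\qquad\nu\ge16,\qquad r^2\ge n/(21200q).$$
Run the algorithm with two steps $r_1=r_2=r$, followed by $b$ halving steps. The first two steps lead to the orders $\nu r2^b$ and $\nu2^b$. Both are at least $\max(16,r)$, so Theorem 3.2 applies. The exponents after these two steps are

$$\Theta_1=\alpha_1\big(\{0,\dots,r-1\}\cup\Sigma_r\big),\qquad
\Theta_2=\big(\Theta_1+\alpha_2\{0,\dots,r-1\}\big)\cup\alpha_2\Sigma_r ,$$

with $|\Theta_1|\le37r$. The set

$$\mathcal T=\big(\Theta_1+\alpha_2\{0,\dots,r-1\}\big)\ \cup\ \alpha_1\{1,\dots,1296r^2\}\ \cup\ \alpha_2\{1,\dots,1296r^2\}$$

contains $\Theta_2$ and is a tree for $\alpha_1,\alpha_2$. It satisfies $|\mathcal T|\le2629r^2\le n/(2q)$.

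After the halving steps the exponents lie in $\mathcal T+\Lambda$, where $\Lambda$ is the set of subset sums of $\alpha_3,\dots,\alpha_{b+2}$. As delays take $\alpha_1$, $\alpha_2$ and the nonzero elements of $\Lambda$. This uses at most $2^b+1\le m$ delays and $\nu n_u+q|\mathcal T|\le n$ states. The degree covered is

$$n_u\nu r^22^b\ \ge\ \frac n4\cdot\frac{n}{21200q}\cdot\frac m2=\frac{mn^2}{169600q}.\qquad\square$$

**Remark 5.2.** Let $n_u=n_y=1$, $n=2^{a+2}$ and $m=a+2^b-1$. Proposition 2.3 with $\nu=n/2$ gives the degree $(m+1-a)n^2/8$. As $a\to\infty$ and $a/m\to0$, this is within a factor $4+o(1)$ of the bound in Theorem 2.2.

**Remark 5.3.** The systems constructed have very large coefficients and widely separated delays. They do not contradict convergence as $N\to\infty$ for a fixed system, or rules that select $N$ from $\tau_{\max}\sum_i\|A_i\|$. Corollary 2.4 concerns matrices that reproduce a level set. It is not a running time bound for arbitrary algorithms that return only the norm.

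## VI. Example

The bounds are already informative at moderate sizes. For $n=40$ and $m=10$, Proposition 2.3 with $n_u=n_y=1$, $\nu=24$ and $a=b=3$ gives $d=1536$. By Corollary 2.4, some such system requires a matrix of dimension at least $3072$, and hence $N\ge19$, however small $\Omega\tau_{\max}$ is. For $n=100$ and $m=19$, the choice $\nu=68$, $a=b=4$ gives $d=17408$ and $N\ge87$.

The smallest instance of the construction shows that the norm predicted in [1] can itself be wrong by an arbitrary factor, for any fixed $N$. Let $\zeta>0$. Apply the proof of Proposition 4.3 to $R(s)=1/(s^2+2\zeta s+1)$, with the $(1,2)$-generator $\lambda-1+e^{-\lambda}$. The result is

$$G(s)=\frac{\alpha/2}{s-(1/\alpha-\zeta)(1-e^{-\alpha s})+\alpha/2}.$$

This system is stable for small $\alpha$, and $\|G\|_{\mathcal H_\infty}\to\|R\|_{\mathcal H_\infty}\ge1/(2\zeta)$ as $\alpha\to0$.

Add a second, fixed delay $\tau>0$ with coefficient zero. Fix $N\ge1$ and a symmetric mesh in $[-\tau,\tau]$, and let $w$ be the monic polynomial whose roots are the nonzero mesh points. Direct differentiation verifies that

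$$p_N(t;s)=\frac1{Q(s)}\sum_{i=0}^{2N}s^{2N-i}w^{(i)}(t),\qquad Q(s)=\sum_{i=0}^{2N}s^{2N-i}w^{(i)}(0).$$

Since $w$ is even with real nonzero roots, $Q(j\omega)$ is a polynomial of degree $N$ in $\omega^2$ with positive coefficients. So the coefficients of $p_N(\cdot\,;j\omega)$ are bounded and continuous in $\omega$, and $p_N(\cdot\,;0)=1$. Moreover,
$$j\omega-p_N'(0;j\omega)=j\varphi(\omega),\qquad \varphi(\omega)=|w(0)|\,\omega^{2N+1}/Q(j\omega)\in\mathbb R .$$
Expanding $p_N(-\alpha;j\omega)$ in $\alpha$ gives, uniformly in $\omega$,

$$\frac1{G_N(j\omega)}=\frac{2j\varphi(\omega)}{\alpha}+1+2\zeta p_N'(0;j\omega)+p_N''(0;j\omega)+O(\alpha).$$

Near $\omega=0$ the real part is close to $1$. Outside any neighbourhood of $0$, the first term tends to infinity uniformly. As $G_N(0)=1$, the predicted norm $\sup_\omega|G_N(j\omega)|$ tends to $1$, while the true norm tends to at least $1/(2\zeta)$. By continuity, the discrepancy persists if the second delay has a sufficiently small nonzero coefficient.

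## VII. Conclusion

For $m\ge2$ and $n\ge2(n_u+n_y)$, stable systems with arbitrarily short delays approximate all stable rational matrices up to a degree of order $mn^2/(n_u+n_y)$, and this order is optimal. A level set predictor that is valid for all such systems must therefore have a dimension that grows at least linearly with the number of delays and quadratically with the number of states.

Theorem 2.1 does not cover a single delay. Theorem 2.2 bounds the degree up to which *all* rational matrices are limits, and does not exclude exceptional limits of higher degree.

## VIII. Appendix

**Proof of Theorem 3.2.** Put
$$k=\nu r,\qquad K=k-\nu,\qquad\beta=\frac{\nu}{144r},\qquad T=(36r)^2 .$$
Then $\beta k=(\nu/12)^2$ and $\beta T=9k$. We work in the real Hilbert space with norm $\|g\|^2=\int_0^\infty g(t)^2e^{\beta t}\,dt$.

Let $L_i$ be the Laguerre polynomials. The functions $\ell_i(t)=\sqrt\beta\,e^{-\beta t}L_i(\beta t)$ are orthonormal, and $\hat\ell_i(\lambda)=\sqrt\beta\,\lambda^i/(\lambda+\beta)^{i+1}$. Define
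$$\mathcal K=\operatorname{span}(\ell_0,\dots,\ell_{K-1})=\operatorname{span}\{t^ie^{-\beta t}:0\le i<K\},\qquad f=\sqrt\beta\sum_{i<K}\ell_i .$$
Summing a geometric series gives

$$1-\hat f(\lambda)=\Big(\frac\lambda{\lambda+\beta}\Big)^K,\qquad\|f\|=\sqrt{\beta K}\le\frac\nu{12}. \tag{5}$$

*Step 1: two inequalities on $\mathcal K$.* We use the classical identities [14, §5.1]

$$\frac{d^\nu}{dx^\nu}\big(e^{-x}L_i\big)=(-1)^\nu e^{-x}L_i^{[\nu]},\qquad
\int_0^\infty x^\nu e^{-x}L_i^{[\nu]}L_l^{[\nu]}\,dx=\delta_{il}\frac{(i+\nu)!}{i!},$$

$$xL_i=-(i+1)L_{i+1}+(2i+1)L_i-iL_{i-1},$$

where $L_i^{[\nu]}$ is the generalized Laguerre polynomial with parameter $\nu$. For $i<K$ we have $(i+\nu)!/i!\le k^\nu$. The recurrence shows that multiplication by $\beta t$ maps $\operatorname{span}(\ell_0,\dots,\ell_{J-1})$ into $\operatorname{span}(\ell_0,\dots,\ell_J)$ with norm at most $4J$. Hence, for $g\in\mathcal K$,

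$$\|t^{\nu/2}g^{(\nu)}\|\le(\beta k)^{\nu/2}\|g\|=\Big(\frac\nu{12}\Big)^\nu\|g\|,\qquad
\|(\beta t)^\nu g\|\le(4k)^\nu\|g\|. \tag{6}$$

*Step 2: piecewise polynomial approximation.* For $0\le i<36r$ let $I_i=[i^2,(i+1)^2)$. On $I_i$, let $Sg$ be the Taylor polynomial of $g$ of degree $\nu-1$ at the right endpoint. On $[T,\infty)$ set $Sg=0$. The map $S$ is linear.

For $t\in I_i$, Taylor's formula and $e^{\beta t/2}\le e^{\beta u/2}$ for $u\ge t$ give

$$e^{\beta t/2}|g(t)-Sg(t)|\le\frac1{(\nu-1)!}\int_t^{(i+1)^2}\frac{(u-i^2)^{\nu-1}}{u^{\nu/2}}\;u^{\nu/2}|g^{(\nu)}(u)|\,e^{\beta u/2}\,du .$$

The quotient in the integrand increases with $u$, so it is at most
$$\frac{(2i+1)^{\nu-1}}{(i+1)^\nu}\le\frac{2^\nu}{2i+1}.$$
Since $I_i$ has length $2i+1$, an integral operator with this bound on its kernel has norm at most $2^\nu$ on $L^2(I_i)$. We sum the squared errors over $i$, and use (6) and $\nu!\ge(\nu/e)^\nu$. The norm of $g-Sg$ on $[0,T]$ is then at most
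$$\frac{2^\nu(\nu/12)^\nu}{(\nu-1)!}\|g\|\le\nu(e/6)^\nu\|g\|\le\nu2^{-\nu}\|g\| .$$
By (6), its norm on $[T,\infty)$ is at most $(4k/(\beta T))^\nu\|g\|=(4/9)^\nu\|g\|$. Therefore

$$\|g-Sg\|\le\delta\|g\|\quad(g\in\mathcal K),\qquad\delta=(\nu+1)2^{-\nu}<\tfrac12 . \tag{7}$$

*Step 3: matching the moments.* Let $\Pi$ be the orthogonal projection onto $\mathcal K$. By (7), $\Pi S$ differs from the identity of $\mathcal K$ by at most $\delta$. So there is $g\in\mathcal K$ with $\Pi Sg=f$ and $\|g\|\le2\|f\|$.

Put $\sigma=Sg$. Then $\sigma-f=(I-\Pi)(Sg-g)$, which is orthogonal to $\mathcal K$. Thus

$$\|\sigma-f\|\le2\delta\|f\|,\qquad\int_0^\infty t^i(\sigma-f)\,dt=0\quad(0\le i<K). \tag{8}$$

By the Cauchy–Schwarz inequality, (8) and (6),
$$\int_0^Te^{\beta t/2}|\sigma-f|\,dt\le2\delta\sqrt T\,\|f\|,$$
$$\int_T^\infty e^{\beta t/2}|f|\,dt\le\Big(\int_T^\infty(\beta t)^{-2\nu}dt\Big)^{1/2}(4k)^\nu\|f\|\le\delta\sqrt T\,\|f\| .$$
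Also $\sqrt T\|f\|\le3r\nu\le3\nu^2$. For $\nu\ge16$ we obtain

$$\int_0^\infty e^{\beta t/2}|\sigma-f|\,dt\le9\nu^2(\nu+1)2^{-\nu}\le0.6 . \tag{9}$$

*Step 4: the zeros.* Let $E=\hat\sigma-\hat f$. By (9), $E$ is analytic and bounded by $0.6$ on $\Re\lambda>-\beta/2$. By (8), it vanishes to order at least $K$ at the origin.

The map $z=\lambda/(\lambda+\beta)$ takes this half-plane conformally onto the unit disc, so the Schwarz lemma gives $|E|\le0.6|z|^K$. By (5), $1-\hat\sigma=z^K-E$. Hence $1-\hat\sigma$ has a zero of order exactly $K$ at the origin and no other zero in $\overline{\mathbb C}_+$.

Set $\chi(\lambda)=\lambda^\nu(1-\hat\sigma(\lambda))$. Its zero at the origin has order $K+\nu=\nu r$. The function $\sigma$ is piecewise polynomial of degree less than $\nu$, with compact support and breakpoints in $\Sigma_r$. Integrating by parts $\nu$ times shows that $\chi$ has the form (2). $\square$

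**Proof of Proposition 4.2.** Write the matrix as $C(sI-A)^{-1}B$ with $A$ Hurwitz of dimension exactly $n_uk$, adding stable states if necessary. The determinant of $[B,AB,\dots,A^{k-1}B]$ is a nonzero polynomial in $(A,B)$. After an arbitrarily small perturbation, which changes the transfer function arbitrarily little in $\mathcal H_\infty$, we may assume that it does not vanish.

There are then matrices $\Delta_0,\dots,\Delta_{k-1}$ and $\Delta_k=I$ with $\sum_{i\le k}A^iB\Delta_i=0$. In the basis formed by the columns of $[B,\dots,A^{k-1}B]$, the matrix $A$ is a block companion matrix of $\Delta(s)=\sum_is^i\Delta_i$. So $\det\Delta(s)=\det(sI-A)$. Finally,
$$\Psi(s)=C(sI-A)^{-1}B\Delta(s)=C\sum_{i\le k}(sI-A)^{-1}(s^iI-A^i)B\Delta_i$$
is a polynomial of degree less than $k$. $\square$

**Proof of Proposition 4.3.** Put $k=\nu r$, and write the generator as $\chi(\lambda)=\gamma\lambda^k+O(\lambda^{k+1})$ with $\gamma\ne0$.

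The functions $\lambda^ie^{-l\lambda}$, with $0\le i<\nu$ and $0\le l<r$, span the solution space of a linear differential equation of order $k$ with constant real coefficients. Their real span therefore contains functions $\phi_0,\dots,\phi_{k-1}$ with $\phi_i(\lambda)=\lambda^i+O(\lambda^k)$ at the origin. With $F$ as in (3), define

$$\Delta^\alpha(s)=\frac{\chi(\alpha s)}{\gamma\alpha^k}I+\sum_{i<k}\frac{\phi_i(\alpha s)}{\alpha^i}\Delta_i(s),\qquad
\Psi^\alpha(s)=\sum_{i<k}\frac{\phi_i(\alpha s)}{\alpha^i}\Psi_i(s).$$

After both are multiplied by $\gamma\alpha^{k-\nu}$, they form a fraction $F_\alpha$ of order $\nu$ with exponents (4).

The function $h(\lambda)=\gamma\lambda^k/\chi(\lambda)$ is analytic and has no zeros on $\overline{\mathbb C}_+$, because $\chi$ is a generator. It satisfies $h(0)=1$, and $h=O(|\lambda|^{k-\nu})$ at infinity in $\overline{\mathbb C}_+$.

Hence $\rho_i=h\phi_i-\lambda^i$ is $O(|\lambda|^{i+1})$ at the origin and $O(|\lambda|^{k-1})$ at infinity. So $|\rho_i(\lambda)|\le M(|\lambda|^{i+1}+|\lambda|^k)$ on $\overline{\mathbb C}_+$ for some constant $M$. For $0<\alpha\le1$, $i<k$ and $s\in\overline{\mathbb C}_+$, this gives

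$$\Big|h(\alpha s)\frac{\phi_i(\alpha s)}{\alpha^i}-s^i\Big|\le M\big(\alpha|s|^{i+1}+\alpha^{k-i}|s|^k\big)\le2M\alpha(1+|s|)^k .$$

In addition, $h(\alpha s)\chi(\alpha s)/(\gamma\alpha^k)=s^k$ exactly. The functions $\Delta_i$ and $\Psi_i$ are bounded on $\overline{\mathbb C}_+$. Thus Lemma 4.1 applies to $\tilde\Delta=h(\alpha s)\Delta^\alpha$ and $\tilde\Psi=h(\alpha s)\Psi^\alpha$ with $\eta=O(\alpha)$. It shows that $\Delta^\alpha$ is invertible on $\overline{\mathbb C}_+$ for small $\alpha$, and that $F_\alpha=\tilde\Psi\tilde\Delta^{-1}=F+O(\alpha)$. $\square$

**Proof of Proposition 4.4.** For each nonzero $t\in\mathcal T$, fix a parent $\pi(t)\in\mathcal T$ such that $t-\pi(t)$ is one of the delays. Let $\operatorname{dep}(t)$ be the number of parent steps from $t$ to $0$. The hypothesis on $\Theta$ lets us write

$$Y(s):=\begin{bmatrix}\Delta_0&\cdots&\Delta_{\nu-1}\\ \Psi_0&\cdots&\Psi_{\nu-1}\end{bmatrix}=\sum_{t\in\mathcal T}e^{-ts}Z_t(s),\qquad Z_t(s)=Z_{t,0}+\sum_{i=1}^mZ_{t,i}e^{-\tau_is},$$

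with constant real matrices $Z_{t,i}$. Take states $x=(x_0,\dots,x_{\nu-1})$ with $x_i\in\mathbb R^{n_u}$, and $v_t\in\mathbb R^q$ for $t\in\mathcal T$. For $\eta>0$, consider the system with input $u$ and output $y$ given in the Laplace domain by

$$sx_i=x_{i+1}\quad(i<\nu-1),\qquad sx_{\nu-1}=u-[\,I\ \ 0\,]v_0,\qquad y=[\,0\ \ I\,]v_0,$$

$$(1+\eta s)v_t=Z_t(s)x+\sum_{t':\ \pi(t')=t}e^{-(t'-t)s}v_{t'} .$$

It has the form (1), with the stated delays and number of states. Eliminating the $v_t$ from the leaves towards the root gives $v_0=Y_\eta(s)x$, where
$$Y_\eta(s)=\sum_{t\in\mathcal T}(1+\eta s)^{-\operatorname{dep}(t)-1}e^{-ts}Z_t(s).$$
Let $\tilde\Delta$ and $\tilde\Psi$ be defined by (3), with $k=\nu$ and the blocks of $Y_\eta$ in place of those of $Y$. The equations reduce to $\tilde\Delta x_0=u$ and $y=\tilde\Psi x_0$.

On $\overline{\mathbb C}_+$ we have $|(1+\eta s)^{-l}-1|\le l\eta|s|$, so $Y_\eta-Y=O(\eta|s|)$. Hence $\tilde\Delta-\Delta$ and $\tilde\Psi-\Psi$ are $O(\eta(1+|s|)^\nu)$, and Lemma 4.1 applies.

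For small $\eta$ and $s\in\overline{\mathbb C}_+$, the equations with $u=0$ force $x_0=0$, then $x=0$, and then all $v_t=0$. So the system is stable. Its transfer function is $\tilde\Psi\tilde\Delta^{-1}=\Psi\Delta^{-1}+O(\eta)$. $\square$

**Proof of Theorem 2.2.** Let $\mathcal J(G)$ be the list of Taylor coefficients of $G$ at $s=1$ of orders $0,\dots,2d$. By Cauchy's estimates, $\mathcal J$ is continuous in the $\mathcal H_\infty$ norm. We compare dimensions of semialgebraic sets, using the fibre dimension formula and the fact that taking the closure preserves dimension [15].

Put $\tilde A_i=A_ie^{-\tau_i}$, so that $A_ie^{-\tau_is}=\tilde A_ie^{-\tau_i(s-1)}$. Then $\mathcal J(G)$ is a rational function of
$$(A_0,\tilde A_1,\dots,\tilde A_m,B,C,D,\tau_1,\dots,\tau_m),$$
defined wherever $I-A_0-\sum_i\tilde A_i$ is invertible. This domain includes all stable systems and has dimension $(m+1)n^2+nq+n_un_y+m$.

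On the dense open subset where $(A_0,B)$ is controllable, changes of state coordinates act freely and preserve $\mathcal J$. All fibres there have dimension at least $n^2$. The closure $\mathcal Z$ of the image of this subset therefore has dimension at most
$$mn^2+nq+n_un_y+m .$$
By continuity, $\mathcal Z$ contains $\mathcal J(R)$ for every $\mathcal H_\infty$ limit $R$ of stable systems (1).

The stable minimal delay-free realizations of dimension $d$ form a nonempty open semialgebraic set of dimension $d^2+dq+n_un_y$. Two of them with the same value of $\mathcal J$ have the same transfer function, since each entry of the difference has degree at most $2d$ and vanishes to order $2d+1$. The fibres of $\mathcal J$ on this set are thus the similarity orbits, which have dimension $d^2$. So the image has dimension $dq+n_un_y$.

By hypothesis this image lies in $\mathcal Z$. Hence $dq\le mn^2+nq+m$. $\square$
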